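# Learning Latent Factors from an Initial Cross-Section: the Rank Condition and Minimax Rates for Weak Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversified projections estimate latent factors by weighted cross-sectional averages. Without outside information, one recommended choice of weights is a set of transformations of an initial observation whose error is independent of the later errors. We ask how many factors this one cross-section can reveal, and how accurately. Both answers depend on an integer $d$, which generically is the first degree at which the moment polynomials of the loadings contain as many algebraically independent members as there are factors. For Gaussian loadings, no transformation recovers more than two factors. For loadings with a regular density on a convex body, we determine the minimax rate for the factor space under unknown serial dependence, without logarithmic gaps, for all relative sizes of the dimension $N$, the length $T$ and the factor strength. The rate changes form at $N=T^2,T^3,\dots,T^d$. Principal components are optimal below this range and initial transformations are optimal above it. Inside it, both are improved by new weights that use neither the strength nor the exact number of the factors.

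## 1 Introduction

We study a panel with $r$ possibly weak factors,
$$
x_{it}=\nu\,\lambda_i'f_t+u_{it},\qquad i\le N,\quad t=0,1,\dots,T. \tag{1.1}
$$
Here $f_t\in\mathbb R^r$ is latent, $\nu\lambda_i$ is the loading of unit $i$, and $\nu\in(0,1]$ measures factor strength. The target is the column space of $F=(f_1,\dots,f_T)'$. When the errors are serially dependent, the principal components (PC) estimator has a bias of order $1/(T\nu^2)$, which does not shrink with $N$.

Fan and Liao (2022) avoid this bias by the *diversified projection* $\widehat f_t=N^{-1}\sum_i w_ix_{it}$. The weights $w_i\in\mathbb R^R$ must be independent of the errors. They must also satisfy a rank condition: $H=\nu N^{-1}\sum_iw_i\lambda_i'$ needs $r$ singular values much larger than $N^{-1/2}$. Their Section 4.3 recommends the *initial transformation* $w_{ik}=\phi_k(x_{i0})$, which leaves the dependence among $u_{i1},\dots,u_{iT}$ unspecified. The rank condition is justified there by the correlation between $x_{i0}$ and the loadings.

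However, $x_{i0}$ is one noisy number and $\lambda_i$ has $r$ coordinates. So how many factors can an initial cross-section reveal, and is transforming it the best way to use it?

Put $y_i=\lambda_i'f_0$, and let $d\in\{r,r+1,\dots,\infty\}$ be the smallest $k$ such that the vectors $\mathbb E(\lambda_iy_i^j)$, $0\le j<k$, span $\mathbb R^r$. We first show that the best initial transformation has error of exact order $\min\{1,N^{-1/2}\nu^{-d}\}$, and that all of them fail if $d=\infty$.

Our main result concerns arbitrary estimators. Define
$$
s=\nu\sqrt T,\qquad K=\max\{1,\lfloor \log N/\log T\rfloor\}.
$$
The minimax rate is $\min\{1,\psi\}$, where
$$
\psi=\begin{cases}
N^{-1/2}\nu^{-d}, & d\le K,\\[2pt]
N^{-1/2}\nu^{-K}+s^{-(K+1)}, & K<d<\infty,\\[2pt]
N^{-1/2}\nu^{-1}+s^{-2}, & d=\infty.
\end{cases} \tag{1.2}
$$
The last line is the PC rate. The middle line says that one extra cross-section lowers the PC bias from $s^{-2}$ to $s^{-(K+1)}$. This is achieved by a diversified projection whose weights are allowed to depend slightly on the errors they average.

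The PC rate under weak loadings is due to Bai and Ng (2023); see also Choi and Yuan (2024). Liao et al. (2026) treat over-estimated PC when $N\asymp T$ and the errors are serially independent. Zhu (2019) gives minimax results for single entries of the common component. Weights based on initial conditions also appear in Juodis and Sarafidis (2022). To our knowledge, neither the rank attainable by such weights nor the optimal rate in the presence of an initial cross-section has been determined.

Several of our tools come from other problems. Identification through non-normality goes back to Reiersøl (1950). Algebraic independence of moments governs sample complexity in orbit recovery (Bandeira et al., 2023), and Balanov, Bendory and Edidin (2026) use Appell polynomials in weak-signal models. The noise law is known in those two papers, whereas its being unknown produces the bias terms in (1.2). Our weights follow the principle of higher-order orthogonality of Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans and Weidner (2024). Our lower bound uses a conditional form of the duality between moment matching and polynomial approximation (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

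Section 2 analyzes initial transformations. Section 3 constructs the new weights and states their optimality. Section 4 concludes, and the appendix contains the proofs.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. We write $P_A$ for the orthogonal projection on the columns of $A$, and $M_A=I-P_A$. The index $i$ is dropped for a generic unit. By convention, $\nu^\infty=0$.

## 2 Factor Estimation Using Initial Transformations

### 2.1 The model

Write $z_i=x_{i0}$, $X_i=(x_{i1},\dots,x_{iT})'$ and $U_i=(u_{i1},\dots,u_{iT})'$. Then
$$
z_i=\nu y_i+u_{i0},\qquad X_i=\nu F\lambda_i+U_i .
$$
The factors are treated as nonrandom. As $N\to\infty$, both $T\ge2$ and $\nu$ may vary arbitrarily or stay fixed.

**Assumption 2.1.**

(i) The triples $(\lambda_i,u_{i0},U_i)$ are i.i.d., and $u_{i0}$ is independent of $(\lambda_i,U_i)$.

(ii) The number $r$, the vector $f_0\ne0$, and the laws of $\lambda$ and $u_0$ do not vary with $N$. Both laws are sub-Gaussian, $\mathbb Eu_0=0$, and $\mathbb E\lambda\lambda'$ is nonsingular.

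(iii) For a fixed $C_0\ge20$, the eigenvalues of $F'F/T$ lie in $[1/C_0,C_0]$. Also $\mathbb E(U\mid\lambda)=0$, and $\mathbb E\exp\{(a'U)^2/C_0\}\le2$ for all unit vectors $a$.

Condition (iii) permits serial correlation and heteroskedasticity of unknown form. As in Bai and Ng (2023), the errors need only be mean independent of the loadings.

We use the loss of Fan and Liao (2022), which allows surplus columns in $\widehat F$:
$$
L(\widehat F)=\|P_{\widehat F}P_F-P_F\|\in[0,1].
$$
It is the largest relative residual left when a linear combination of the factors is regressed on $\widehat F$.

### 2.2 The rank condition

Define
$$
V_k=\operatorname{span}\{\mathbb E(\lambda y^j):0\le j<k\},\qquad V_\infty=\bigcup_kV_k,\qquad d=\inf\{k:V_k=\mathbb R^r\}.
$$

**Theorem 2.1.** *Let Assumption 2.1 hold.*

*(i) As $p$ ranges over the polynomials of degree less than $k$, $\mathbb E\{\lambda p(z)\}$ ranges over $V_k$. If $\mathbb E\phi(z)^2<\infty$, then $\mathbb E\{\lambda\phi(z)\}\in V_\infty$. Hence the largest rank of $\mathbb EH$ over all square-integrable initial transformations is $\dim V_\infty$.*

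*(ii) For Lebesgue almost every $f_0$ and every $k$, $\dim V_k$ is the maximal number of algebraically independent polynomials among $m_j(f)=\mathbb E(\lambda'f)^j$, $1\le j\le k$.*

The attainable rank therefore does not depend on the law of the initial error.

**Example 2.1.** If $\lambda$ is Gaussian, or more generally elliptical, then $\mathbb E(\lambda\mid y)$ is affine in $y$. Thus $\dim V_\infty\le2$, and $\dim V_\infty=1$ if $\mathbb E\lambda=0$. With three or more factors, no enlargement of the sieve restores the rank condition.

**Example 2.2.** Let the coordinates of $\lambda$ be i.i.d., nondegenerate and non-Gaussian, with cumulants $\kappa_j$. The polynomials $m_1,\dots,m_k$ generate the same algebra as the cumulants $\kappa_j\sum_lf_l^j$ of $\lambda'f$, $j\le k$. The Jacobian of $r$ distinct power sums is, up to constants, a generalized Vandermonde matrix, so it is generically nonsingular. For almost every $f_0$, therefore, $d$ is the order of the $r$th nonzero cumulant. This order is finite, since by Marcinkiewicz's theorem infinitely many cumulants are nonzero.

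For the uniform law on $[0,1]^r$ with $r\ge2$, the nonzero cumulants have orders $1,2,4,6,\dots$, and $d=2r-2$. One cross-section can thus reveal any number of factors.

### 2.3 Estimating the factor space

In this subsection, $\widehat F=N^{-1}\sum_iX_iw_i'$ has a fixed number $R$ of columns, and $W=(w_1,\dots,w_N)'$.

**Theorem 2.2.** *Let Assumption 2.1 hold.*

*(i) If $d\le R$ and $w_i=(1,z_i,\dots,z_i^{R-1})'$, then $L(\widehat F)=O_P(N^{-1/2}\nu^{-d})$.*

*(ii) Let $T\ge R+r$, and let all $u_{it}$ be i.i.d. standard normal and independent of the loadings. Let $W$ be any function of $(z_1,\dots,z_N)$ such that $N^{-1}\sum_i\|w_i\|^4$ and $\|(W'W/N)^{-1}\|$ are $O_P(1)$. Then, for finite or infinite $d$,*
$$
1/L(\widehat F)=O_P(1+\sqrt N\nu^d).
$$

To interpret this, set $\nu^2=N^{\alpha-1}$. Example 2.1 of Fan and Liao (2022) shows that sufficiently informative weights give consistency for every $\alpha>0$. Initial transformations instead require $\alpha>1-1/d$, and so at least $\alpha>1-1/r$.

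## 3 Optimal Choice of Diversified Weights

### 3.1 The estimator

We begin with the intuition. An ideal weight is $g(y_i)$, where $g$ is a polynomial of degree less than $d$. It can be estimated without bias from $z_i$, but the standard deviation can be as large as $\nu^{1-d}$. Alternatively, the later data predict $y_i$ by some $\widehat y_i$ with error of order $1/s$. The weight $g(\widehat y_i)$ is stable, but its covariance with $U_i$ is of order $1/s$.

Between these two choices, we can expand $g(y_i)$ around $\widehat y_i$ to $K$ terms, and use $z_i$ only to estimate the powers of $y_i-\widehat y_i$. The standard deviation is then $\nu^{1-K}$ and the covariance with $U_i$ is $s^{-K}$. The following algorithm does this without knowing $\nu$, $g$ or any error law.

**Algorithm 3.1.** Fix a working number $R$, and split the units into halves $I_1$ and $I_2$.

**Step 1.** Regress the initial observation on the later ones:
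$$
\widehat\beta=\arg\min_{\beta\in\mathbb R^T}\ \frac1{|I_1|}\sum_{i\in I_1}(z_i-\beta'X_i)^2+\|\beta\|^2 .
$$
For $i\in I_2$, put $a_i=\widehat\beta'X_i$ and $e_i=z_i-a_i$.

**Step 2.** Define the Appell polynomials of the residuals by
$$
A_0=1,\qquad \frac{d}{dx}A_j=jA_{j-1},\qquad \sum_{i\in I_2}A_j(e_i)=0\quad(j\ge1).
$$

**Step 3.** For $i\in I_2$, let $w_i$ have entries
$$
w_{il}=\sum_{j=0}^{\min(l,K-1)}\binom lj a_i^{\,l-j}A_j(e_i),\qquad l=0,\dots,R-1. \tag{3.1}
$$

**Step 4.** Let $\widehat F$ consist of the columns of $|I_2|^{-1}\sum_{i\in I_2}X_iw_i'$, together with the leading $\min(R,T)$ eigenvectors of $\sum_iX_iX_i'$.

For instance, $K=2$ gives $w_{il}=a_i^l+l\,a_i^{l-1}(e_i-\bar e)$, where $\bar e$ is the mean residual. The eigenvectors in Step 4 are needed only if $N<T^2$ or $d=\infty$.

### 3.2 The main result

**Theorem 3.1.** *Let Assumption 2.1 hold. Suppose $R\ge r$, and $R\ge d$ if $d$ is finite. Then Algorithm 3.1 satisfies*
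$$
L(\widehat F)=O_P(\psi),
$$
*uniformly over $F$ and the conditional law of $U$ given $\lambda$.*

For the converse, we impose a regularity condition.

**Assumption 3.1.** (i) The law of $\lambda$ is supported on a compact convex set $\Omega\subset\mathbb R^r$, and has a density bounded away from zero and infinity there. (ii) $u_0\sim\mathcal N(0,1)$.

**Theorem 3.2.** *Let Assumption 3.1 hold, and fix $f_0\neq0$ and $\bar R\ge r$. There is $c>0$ such that, for all $N\ge2$, $T>\bar R+r$ and $\nu\in(0,1]$,*
$$
\inf_{\widehat F}\ \sup\ \mathbb P\big(L(\widehat F)\ge c\min\{1,\psi\}\big)\ge\tfrac12 .
$$
*The infimum is over all estimators with at most $\bar R$ columns. The supremum is over all $F$ and all conditional laws of $U$ given $\lambda$ allowed by Assumption 2.1.*

*If $d\ge2$ and the estimators may use only $X_1,\dots,X_N$, the same bound holds with $N^{-1/2}\nu^{-1}+s^{-2}$ in place of $\psi$.*

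The bound holds for each loading law and each $f_0$ separately. It applies even to estimators that know these, as well as $r$ and $\nu$. Taking $\bar R=2R$ shows that Algorithm 3.1 is rate optimal.

**Remark 3.1.** The least favorable errors are nonstationary, and their distribution depends on the loadings, although their conditional mean does not. We do not claim the lower bound for the smaller models with stationary errors or with errors fully independent of the loadings. Theorems 2.2 and 3.1 do apply to those models.

### 3.3 Summary of implications

The following statements are read off from the theorems, under Assumptions 2.1 and 3.1.

1. If $d=\infty$, or if $d\ge2$ and $N<T^2$, no use of the initial cross-section improves the PC rate.

2. If $N\ge T^d$, powers of the initial observation are optimal among all estimators. This covers fixed $T$ whenever $d<\infty$.

3. Suppose $d<\infty$, $T^2\ll N\ll T^d$, $\nu\to0$ and $s\to\infty$. Then Algorithm 3.1 has a strictly better worst-case rate than every estimator that discards the initial cross-section. It also beats every projection covered by Theorem 2.2(ii).

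4. Let $T\asymp N^\tau$ with $0\le\tau\le1$, and let $\nu^2=N^{\alpha-1}$. Uniformly consistent estimation is possible if and only if $\alpha>1-\max\{\tau,1/d\}$.

**Example 3.1.** Take uniform loadings on $[0,1]^3$ and a generic $f_0$, so that $d=4$. Let $T\asymp N^{0.3}$ and $\alpha=3/4$. Initial transformations are inconsistent, and PC has rate $N^{-1/20}$. Algorithm 3.1 attains the optimal rate $N^{-1/10}$.

## 4 Conclusion

An initial cross-section supplies valid diversified weights exactly when $d$ is finite, and $d$ is also the power at which factor weakness enters their error. Weights that are exactly independent of the errors are optimal when $N\ge T^d$. In longer panels it is better to accept a covariance of order $s^{-K}$ in exchange for a smaller variance, and the best order $K$ can be computed from $N$ and $T$ alone.

## Appendix A. Technical Proofs

Constants $C$ do not depend on $N,T,\nu,F$ or the conditional law of $U$. Put $\bar s=\max\{1,s\}$, and let $\varphi$ be the standard normal density in the relevant dimension.

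Since $L\le1$, a subsequence argument lets us assume, when proving $L=O_P(\rho_N)$, that $\rho_N\to0$. All upper bounds are proved along arbitrary sequences of models, and hence hold uniformly.

We use three known results.

* **Covariance bound** (Vershynin, 2012, Remark 5.40). For $N$ i.i.d. vectors in $\mathbb R^T$ with bounded sub-Gaussian norm, the sample and population second moment matrices differ by $O_P(\sqrt{T/N}+T/N)$ in operator norm.

* **Whitney's inequality** (Dekel and Leviatan, 2004). Let $\|g\|_\Omega=\int_\Omega|g|$ and $\Delta_bg(\lambda)=g(\lambda+b)-g(\lambda)$. Set $\Delta_b^ng(\lambda)=0$ unless both $\lambda$ and $\lambda+nb$ lie in $\Omega$. For bounded convex $\Omega$ and integrable $g$, some polynomial $p$ of degree less than $n$ satisfies $\|g-p\|_\Omega\le C\sup_b\|\Delta_b^ng\|_\Omega$.

* **Difference body inequality** (Rogers and Shephard, 1957). A convex body $S\subset\mathbb R^m$ satisfies $|S-S|\le4^m|S|$, where $|\cdot|$ is volume.

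### A.1 A key proposition for the lower bound

The proposition constructs a bounded variable whose conditional mean is a component of the loadings, but which is almost invisible in the data.

**Proposition A.1.** *Let Assumption 3.1(i) hold. Let $\xi=s\lambda+G$, with $G\sim\mathcal N(0,I_r)$ independent of $\lambda$, and let $v$ be a unit vector.*

*(i) If $v\perp V_n$ for a fixed $n\ge1$, there is $h=h(\lambda,\xi)$ such that*
$$
|h|\le C\bar s^{\,n},\qquad \mathbb E(h\mid\lambda)=v'\lambda,\qquad \mathbb E(hy^j\mid\xi)=0\quad(0\le j<n).
$$

*(ii) If $\mathbb E(v'\lambda\mid y)=0$, there is $h=h(\lambda,\xi)$ such that*
$$
|h|\le C\bar s,\qquad \mathbb E(h\mid\lambda)=v'\lambda,\qquad \mathbb E(h\mid\xi,y)=0.
$$

*Proof.* In case (i), let $\mathcal C$ consist of the functions $c(\xi,y)=\sum_{j<n}c_j(\xi)y^j$ with bounded Borel coefficients. In case (ii), put $n=1$ and let $\mathcal C$ consist of all bounded Borel functions of $(\xi,y)$. We claim that, for bounded Borel $g$ and $c\in\mathcal C$,
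$$
|\mathbb E\{g(\lambda)v'\lambda\}|\le C\bar s^{\,n}\,\mathbb E|g(\lambda)-c(\xi,y)|. \tag{A.1}
$$

Given (A.1), the map $g-c\mapsto\mathbb E\{g(\lambda)v'\lambda\}$ is a well-defined linear functional on a subspace of $L^1$ of the law of $(\lambda,\xi)$. Its norm is at most $C\bar s^{\,n}$. By the Hahn–Banach theorem, it is represented by some $h$ with $|h|\le C\bar s^{\,n}$. Taking $c=0$, and then $g=0$, gives the required conditional moments.

To prove (A.1), define
$$
J(\lambda)=\int|g(\lambda)-c(t,f_0'\lambda)|\,\varphi(t-s\lambda)\,dt .
$$
The density of $\lambda$ is bounded below, so $\|J\|_\Omega\le C\,\mathbb E|g-c|$. We have $\mathbb E\{q(y)v'\lambda\}=0$ for polynomials $q$ of degree less than $n$ in case (i), and for all bounded $q$ in case (ii). Since $v'\lambda$ and the density are bounded, it suffices to find such a $q$ with
$$
\|g-q(y)\|_\Omega\le C\bar s^{\,n}\|J\|_\Omega. \tag{A.2}
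$$

**Step 1: finite differences.** Consider pairs $(m,b)$ with $m=1$ and $b\perp f_0$. In case (i), also allow $m=n$ with arbitrary $b$. For all these pairs, $\Delta_b^m$ annihilates $\lambda\mapsto c(t,f_0'\lambda)$ for every $t$. Hence
$$
|\Delta_b^mg(\lambda)|\le\sum_{j=0}^m\binom mj\big|g(\lambda+jb)-c\big(t,f_0'(\lambda+jb)\big)\big| .
$$
If $\|b\|\le1/\bar s$ and $\|t-s\lambda\|\le1$, then $\varphi(t-s(\lambda+jb))\ge1/C$ for $j\le m$. Averaging over these $t$ gives
$$
|\Delta_b^mg(\lambda)|\le C\sum_{j=0}^mJ(\lambda+jb).
$$

For general $b$ with $\|b\|\le\operatorname{diam}\Omega$, write $b=\ell b_0$ with $\ell=\lceil\bar s\operatorname{diam}\Omega\rceil$. Then
$$
\Delta_b^mg(\lambda)=\sum_{0\le j_1,\dots,j_m<\ell}\Delta_{b_0}^mg\big(\lambda+(j_1+\dots+j_m)b_0\big),
$$
and by convexity all points involved lie in $\Omega$. Applying the previous bound to each of the $\ell^m$ terms and integrating, we obtain
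$$
\|\Delta_b^mg\|_\Omega\le C\bar s^{\,m}\|J\|_\Omega. \tag{A.3}
$$
If $b\perp f_0$, the same argument gives (A.3) with both integrals taken over a single slice $S=\{\lambda\in\Omega:f_0'\lambda=y\}$.

**Step 2: case (i).** Whitney's inequality and (A.3) give a polynomial $p$ of degree less than $n$ with $\|g-p\|_\Omega\le C\bar s^{\,n}\|J\|_\Omega$. Using (A.3) with $m=1$,
$$
|p|_*:=\sup_{b\perp f_0}\|\Delta_bp\|_\Omega\le C\bar s\|J\|_\Omega+2\|g-p\|_\Omega\le C\bar s^{\,n}\|J\|_\Omega .
$$
On the finite-dimensional space of polynomials of degree less than $n$, $|\cdot|_*$ is a seminorm. It vanishes exactly on the polynomials in $f_0'\lambda$. Equivalence of norms on the quotient space gives a polynomial $q$ of degree less than $n$ with $\|p-q(y)\|_\Omega\le C|p|_*$. This proves (A.2).

**Step 3: case (ii).** Here $r\ge2$, since otherwise $y$ determines $\lambda$. Let $q(y)$ be the Lebesgue average of $g$ on the slice $S$. The slice version of (A.3) gives
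$$
\int_S|g-q(y)|\le\frac1{|S|}\int_{S-S}\Big(\int_S|\Delta_bg|\Big)db\le C\bar s\,\frac{|S-S|}{|S|}\int_SJ .
$$
The ratio of volumes is at most $4^r$. Integrating over $y$ proves (A.2). ∎

The next lemma is a form of the Gaussian moment matching bound used by Cai and Low (2011).

**Lemma A.1.** *Let $Z\sim\mathcal N(0,1)$ be independent of $(h,\eta)$. Suppose $\mathbb E\eta=0$ and $\mathbb E(h\eta^j)=0$ for $0\le j<n$. Then*
$$
\mathbb E\big[\{\mathbb E(h\mid\eta+Z)\}^2\big]\le e^{\mathbb E\eta^2/2}\,\mathbb Eh^2\sum_{j\ge n}\frac{\mathbb E\eta^{2j}}{j!}.
$$

*Proof.* We may assume that the right side is finite, which justifies the interchanges below. By Jensen's inequality, the density of $\eta+Z$ is at least $\varphi(t)e^{-\mathbb E\eta^2/2}$. With $(\tilde h,\tilde\eta)$ an independent copy of $(h,\eta)$, the left side is therefore at most $e^{\mathbb E\eta^2/2}$ times
$$
\int\frac{\{\mathbb E\,h\varphi(t-\eta)\}^2}{\varphi(t)}\,dt=\mathbb E\big(h\tilde he^{\eta\tilde\eta}\big)=\sum_{j\ge n}\frac{\{\mathbb E(h\eta^j)\}^2}{j!}.
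$$
The Cauchy–Schwarz inequality finishes the proof. ∎

### A.2 Proof of Theorem 2.1

(i) The conditional mean $\mathbb E(z^j\mid\lambda)$ is a polynomial in $y$ with leading term $\nu^jy^j$. This gives the first claim.

Now let $v\perp V_\infty$. Sub-Gaussianity allows us to expand $\mathbb E(v'\lambda\,e^{\mathrm ity})$ as a power series in $t$, and every coefficient vanishes. Uniqueness of Fourier transforms gives
$$
\mathbb E(v'\lambda\mid y)=0,\qquad\text{and hence}\qquad\mathbb E(v'\lambda\mid z)=0. \tag{A.4}
$$
Thus $\mathbb E\{\lambda\phi(z)\}\in V_\infty$. The rank $\dim V_\infty$ is attained because $V_k=V_\infty$ for some finite $k$.

(ii) Since $\nabla m_j(f_0)=j\,\mathbb E(\lambda y^{j-1})$, $\dim V_k$ is the rank of the Jacobian of $(m_1,\dots,m_k)$ at $f_0$. By the Jacobian criterion for algebraic independence, this rank equals the stated number outside the zero set of a nonzero polynomial. The union of these sets over $k$ has measure zero. ∎

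### A.3 Proof of Theorem 2.2

(i) We use the following observation here and in Section A.4. For any matrix $Q$, possibly random,
$$
\widehat FQ=\nu F(I_r+D)+E\ \text{ with }\ \|D\|=o_P(1)\quad\Longrightarrow\quad L(\widehat F)\le O_P(1)\,\|E\|/s. \tag{A.5}
$$
Indeed, $M_{\widehat F}F=-\nu^{-1}M_{\widehat F}E(I_r+D)^{-1}$ and $L\le\sqrt{C_0/T}\,\|M_{\widehat F}F\|$.

Choose polynomials $g_1,\dots,g_r$ of degree less than $d$ such that $\mathbb E\{\lambda g_l(y)\}$ is the $l$th coordinate vector. Let $B_j$ be the Appell polynomials of $u_0$, defined by $B_0=1$, $\frac d{dx}B_j=jB_{j-1}$ and $\mathbb EB_j(u_0)=0$ for $j\ge1$. Taylor's formula gives
$$
\mathbb EB_j(a+u_0)=a^j\qquad\text{for every }a\in\mathbb R. \tag{A.6}
$$

For $g\in\{g_1,\dots,g_r\}$, the weight
$$
\omega(g)=\sum_{j<d}\frac{g^{(j)}(0)B_j(z)}{j!\,\nu^j}
$$
is a linear combination of $1,z,\dots,z^{R-1}$. It satisfies $\mathbb E\{\omega(g)\mid\lambda,U\}=g(y)$ and $\|\omega(g)\|_4\le C\nu^{1-d}$. Consequently $\mathbb E\{\omega(g)U\}=0$ and $\mathbb E\{\omega(g)^2\|U\|^2\}\le CT\nu^{2-2d}$.

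By Chebyshev's inequality, these $r$ weights give the representation in (A.5) with
$$
\|D\|=O_P(N^{-1/2}\nu^{1-d}),\qquad\|E\|=O_P(\sqrt{T/N}\,\nu^{1-d}).
$$
This proves (i).

(ii) Take a unit vector $v\perp V_{d-1}$, or $v\perp V_\infty$ if $d=\infty$. Put $\mu_i=\mathbb E(v'\lambda_i\mid z_i)$. Then $\nu^2\mathbb E\mu_i^2\le C\nu^{2d}$. For $d=\infty$, this is (A.4). For finite $d$ and small $\nu$, it follows from Lemma A.1 with $h=v'\lambda$ and $\eta=\nu(y-\mathbb Ey)$, because $\mathbb E\eta^{2j}\le(C\nu^2)^jj!$. For $\nu$ bounded away from zero, it is trivial.

Given the $z_i$, the variables $v'\lambda_i-\mu_i$ are independent and centered. By Cauchy–Schwarz, $N^{-1}\sum_i\|w_i\|^2\operatorname{Var}(v'\lambda_i\mid z_i)=O_P(1)$. Therefore
$$
\|Hv\|\le\Big\|\frac\nu N\sum_iw_i\mu_i\Big\|+\Big\|\frac\nu N\sum_iw_i(v'\lambda_i-\mu_i)\Big\|=O_P(\nu^d+N^{-1/2}).
$$

Write $\widehat F=FH'+N^{-1/2}\Gamma$. Given $W$, the rows of $\Gamma$ are i.i.d. $\mathcal N(0,W'W/N)$. Thus $\|(F'F)^{-1}F'\Gamma\|=O_P(1)$. Since $T-r\ge R$, the smallest singular value $\sigma$ of $M_F\Gamma$ satisfies $\sqrt T/\sigma=O_P(1)$.

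Choose $b$ with $\widehat Fb=P_{\widehat F}Fv$. Then
$$
\|F(v-H'b)-N^{-1/2}\Gamma b\|\le\sqrt{C_0T}\,L .
$$
Applying $M_F$ to the vector on the left shows that $\|b\|\le O_P(1)\sqrt N L$. Applying $v'(F'F)^{-1}F'$ instead gives
$$
1\le C_0L+\|b\|\{\|Hv\|+O_P(N^{-1/2})\}\le L\cdot O_P(1+\sqrt N\nu^d).\qquad∎
$$

### A.4 Proof of Theorem 3.1

Adding columns to $\widehat F$ cannot increase $L$. By passing to subsequences, we may treat three cases separately.

#### A.4.1 The case $d=\infty$ or $K=1<d$

This is the known PC bound, which we include for completeness. Write $N^{-1}\sum_iX_iX_i'=S+E$, with $S=\nu^2F(N^{-1}\sum_i\lambda_i\lambda_i')F'$. Chebyshev's inequality and the covariance bound give
$$
\|E\|=O_P(s\sqrt{T/N}+1+T/N).
$$
By Weyl's inequality, all eigenvalues of $S+E$ after the $r$th are at most $\|E\|$. Hence $\|M_{\widehat F}S\|\le2\|E\|$. The $r$th eigenvalue of $S$ is at least $s^2/C$ with probability tending to one. Thus
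$$
L=O_P(N^{-1/2}\nu^{-1}+s^{-2}+N^{-1}\nu^{-2})=O_P(\psi).
$$

#### A.4.2 The case $d\le K$

For $l<d$, Taylor's formula turns (3.1) into $w_{il}=A_l(a_i+e_i)=A_l(z_i)$. Since $A_l$ is monic of degree $l$, these weights span $1,z_i,\dots,z_i^{d-1}$. Theorem 2.2(i), applied to $I_2$, gives the result.

#### A.4.3 The case $2\le K<d<\infty$

Here $N\ge T^K\ge T^2$. We may assume that $K$ is constant and $\psi\to0$, so that $s\to\infty$.

**Step 1: the regression.** We show that
$$
\|\widehat\beta\|+\nu\|F'\widehat\beta-f_0\|=O_P(T^{-1/2}). \tag{A.7}
$$
Let
$$
\Sigma=I+\mathbb EXX'=I+\nu^2F\,\mathbb E(\lambda\lambda')F'+\mathbb EUU',
$$
and let $\widehat\Sigma=I+|I_1|^{-1}\sum_{i\in I_1}X_iX_i'$. Both $\|\Sigma^{-1/2}\|$ and $\|\nu\Sigma^{-1/2}F\|$ are bounded, so $\Sigma^{-1/2}X$ has bounded sub-Gaussian norm. Since $T/N\to0$, the covariance bound gives $\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|=o_P(1)$.

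Put $\beta_0=F(F'F)^{-1}f_0$, so that $\|\beta_0\|\le CT^{-1/2}$ and $z-\beta_0'X=u_0-\beta_0'U$. The normal equations are
$$
\widehat\Sigma(\widehat\beta-\beta_0)=\frac1{|I_1|}\sum_{i\in I_1}X_i(u_{i0}-\beta_0'U_i)-\beta_0 .
$$
The right side has mean $-(I+\mathbb EUU')\beta_0$, whose norm is $O(T^{-1/2})$. After multiplication by $\Sigma^{-1/2}$, its deviation from the mean has expected squared norm at most $CT/N\le C/T$. Hence $\|\Sigma^{1/2}(\widehat\beta-\beta_0)\|=O_P(T^{-1/2})$, which implies (A.7).

From now on we condition on the data in $I_1$, on an event where the left side of (A.7) is at most $CT^{-1/2}$. For large $C$, this event has probability arbitrarily close to one. For a unit in $I_2$, put
$$
\widehat y=a/\nu,\qquad \varepsilon=y-\widehat y=(f_0-F'\widehat\beta)'\lambda-\widehat\beta'U/\nu .
$$
Both are functions of $(\lambda,U)$, and $e=u_0+\nu\varepsilon$. For every fixed $p$, we have $\|\varepsilon\|_p\le C/s$ and $\|\widehat y\|_p\le C$. Below, $\operatorname{av}(\cdot)$ denotes the average over $I_2$.

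**Step 2: weights with a known error law.** For a fixed polynomial $g$ and $1\le k\le K$, define
$$
\omega_k(g)=\sum_{j<k}\frac{g^{(j)}(\widehat y)B_j(e)}{j!\,\nu^j}.
$$
Then $\|\omega_k(g)\|_4\le C\nu^{1-k}$. By (A.6) and Taylor's formula,
$$
\mathbb E\{\omega_k(g)\mid\lambda,U\}=g(y)-\sum_{j\ge k}\frac{g^{(j)}(\widehat y)\,\varepsilon^j}{j!}.
$$
The last sum has $L^2$ norm at most $Cs^{-k}$. Also $\mathbb E\{g(y)U\}=0$. Applying Cauchy–Schwarz to $b'U$ for each unit vector $b$ therefore gives $\|\mathbb E\{\omega_k(g)U\}\|\le Cs^{-k}$. By Chebyshev's inequality,
$$
\begin{aligned}
\|\operatorname{av}\{\omega_k(g)U\}\|&=O_P\big(s^{-k}+\sqrt{T/N}\,\nu^{1-k}\big),\\
\operatorname{av}\{\omega_k(g)\lambda\}&=\mathbb E\{g(y)\lambda\}+O_P\big(s^{-k}+N^{-1/2}\nu^{1-k}\big).
\end{aligned} \tag{A.8}
$$

**Step 3: replacing $B_j$ by $A_j$.** The two families obey the same differentiation rule. By induction on $j$, there are numbers $\gamma_0=1,\gamma_1,\dots$, common to all units, such that
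$$
\frac{A_j}{j!}=\sum_{q=0}^j\gamma_q\frac{B_{j-q}}{(j-q)!}.
$$
For $1\le j<K$, (A.6) and $N\ge T^K$ give
$$
\operatorname{av}B_j(e)=\mathbb E(\nu\varepsilon)^j+O_P(N^{-1/2})=O_P(T^{-j/2}).
$$
The condition $\operatorname{av}A_j(e)=0$ reads $\gamma_j=-\sum_{q<j}\gamma_q\operatorname{av}B_{j-q}(e)/(j-q)!$. A second induction yields $\gamma_j=O_P(T^{-j/2})$, that is, $\gamma_j\nu^{-j}=O_P(s^{-j})$.

For a polynomial $g$ of degree less than $d$, consider
$$
w(g):=\sum_{j<K}\frac{g^{(j)}(\widehat y)A_j(e)}{j!\,\nu^j}=\sum_{q<K}\gamma_q\nu^{-q}\,\omega_{K-q}(g^{(q)}). \tag{A.9}
$$
For $g(y)=y^l$, this is $\nu^{-l}$ times the weight (3.1). So $w(g)$ is always a linear combination of the weights of the algorithm.

The $q$th term of (A.9) has $q$ fewer orders of bias correction than the first, but its coefficient is $O_P(s^{-q})$. Hence (A.8) gives
$$
\begin{aligned}
\|\operatorname{av}\{w(g)U\}\|&=O_P\big(s^{-K}+\sqrt{T/N}\,\nu^{1-K}\big)=O_P(s\psi),\\
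\operatorname{av}\{w(g)\lambda\}&=\mathbb E\{g(y)\lambda\}+o_P(1).
\end{aligned}
$$
Taking $g=g_1,\dots,g_r$ and applying (A.5) completes the proof. ∎

### A.5 Proof of Theorem 3.2

For a unit vector $v\in\mathbb R^r$, a number $\delta\in(0,1]$, and $\theta$ in the unit ball of $\mathbb R^{T-r}$, set
$$
F_\theta=\sqrt T\begin{pmatrix}I_r\\ \delta\,\theta v'\end{pmatrix}.
$$
The eigenvalues of $F_\theta'F_\theta/T$ lie in $[1,2]$. We shall attach an admissible error law to each $\theta$. Let $\mathbb P_\theta$ be the resulting law of the data of one unit, and let KL denote Kullback–Leibler divergence.

**Step 1: reduction to a divergence bound.** We claim that if
$$
N\sup_\theta \mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_0)\le T, \tag{A.10}
$$
then for every estimator there is a $\theta$ under which $L\ge c\delta$ with probability at least $1/2$.

Fix a matrix $\widehat F$ with at most $\bar R$ columns. There is a subspace of $\mathbb R^{T-r}$, of dimension
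$$
q=T-r-\bar R\ge T/(r+\bar R+1),
$$
whose elements $b$ satisfy $(0,b')\widehat F=0$. Let $\Pi$ be the projection on it. Considering the vector $F_\theta v$ shows that $L\ge\delta\|\Pi\theta\|/\sqrt2$.

Draw $\theta$ uniformly from the unit ball. This ball contains the product of two balls of radius $2^{-1/2}$, of dimensions $q$ and $\bar R$. Comparing volumes,
$$
\mathbb P(\|\Pi\theta\|\le\rho)\le2^{T/2}\rho^q\le e^{-4T}
$$
for a small $\rho>0$ depending only on $r$ and $\bar R$.

The event $\{L<\rho\delta/\sqrt2\}$ thus has probability at most $e^{-4T}$ if the data are drawn from $\mathbb P_0^N$ independently of $\theta$. Let $p$ be its probability if they are drawn from $\mathbb P_\theta^N$. The data processing inequality and (A.10) give $4Tp\le T+\log2$. So $p<1/2$, which proves the claim.

**Step 2: Gaussian errors.** Take $U\sim\mathcal N(0,I_T)$, independent of $\lambda$. Revealing $\lambda$ can only increase the divergence, so $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le Cs^2\delta^2$. For a small constant $c$, (A.10) holds with $\delta$ equal to
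$$
\delta_1=c\min\{1,N^{-1/2}\nu^{-1}\}.
$$

**Step 3: errors that mask a change in the factors.** Suppose $2\le k\le d<\infty$. Put $n=k-1$, choose a unit vector $v\perp V_n$, and take $\xi$ and $h$ from Proposition A.1(i). Let $\delta$ equal
$$
\delta_k=c\min\{\bar s^{-k},N^{-1/2}\nu^{-k}\},
$$
and put $h_\delta=\sqrt{\pi/2}\,s\delta h$. Then $|h_\delta|\le Cs\delta\bar s^{\,n}\le1$ for small $c$.

Let $X=(\xi',\zeta')'$. Given $(\lambda,\xi)$, the vector $\zeta\in\mathbb R^{T-r}$ has density
$$
\varphi(\zeta)\big\{1+h_\delta(\lambda,\xi)\,\|\theta\|\operatorname{sign}(\theta'\zeta)\big\}.
$$
Draw $u_0$ independently of all these variables. Since
$$
\int\zeta\,\|\theta\|\operatorname{sign}(\theta'\zeta)\,\varphi(\zeta)\,d\zeta=\sqrt{2/\pi}\,\theta,
$$
we have $\mathbb E(\zeta\mid\lambda)=s\delta\theta v'\lambda$, and this vector has norm at most one. So $U=X-\nu F_\theta\lambda$ satisfies $\mathbb E(U\mid\lambda)=0$.

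Moreover, $U$ is within distance one of $(G',\zeta')'$, whose density is at most $2\varphi$. For a unit vector $a$, it follows that
$$
\mathbb E\,e^{(a'U)^2/20}\le e^{1/10}\big[1+2\{(4/5)^{-1/2}-1\}\big]<2 .
$$
Thus Assumption 2.1 holds.

Under $\mathbb P_0$, $\zeta$ is standard normal and independent of $(z,\xi)$. The likelihood ratio of the observed data is exactly
$$
\frac{d\mathbb P_\theta}{d\mathbb P_0}=1+\mathbb E(h_\delta\mid z,\xi)\,\|\theta\|\operatorname{sign}(\theta'\zeta). \tag{A.11}
$$
Bounding KL by the chi-squared divergence gives $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le\mathbb E[\{\mathbb E(h_\delta\mid z,\xi)\}^2]$.

We apply Lemma A.1 conditionally on $\xi$, with $Z=u_0$ and the bounded variable $\eta=\nu\{y-\mathbb E(y\mid\xi)\}$. Proposition A.1 supplies the conditions $\mathbb E(h_\delta\eta^j\mid\xi)=0$ for $j<n$.

Since $y-f_0'\xi/s=-f_0'G/s$, we have $\|y-\mathbb E(y\mid\xi)\|_{2n}\le2\|f_0'G\|_{2n}/s$. Together with the boundedness of $y$, this gives $\|\eta\|_{2n}\le C\nu/\bar s$. Therefore
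$$
\mathrm{KL}(\mathbb P_\theta\|\mathbb P_0)\le C(s\delta\bar s^{\,n})^2(\nu/\bar s)^{2n}=CT\delta^2\nu^{2k}.
$$
So (A.10) holds with $\delta=\delta_k$ if $c$ is small.

**Step 4: exact indistinguishability.** If $d=\infty$, take $v\perp V_\infty$. By (A.4), Proposition A.1(ii) applies. Repeat the construction of Step 3 with its function $h$ and with $\delta=c\bar s^{-2}$. Now $\mathbb E(h_\delta\mid z,\xi)=0$, so $\mathbb P_\theta=\mathbb P_0$ by (A.11).

If $d\ge2$ and $z$ is not used, take $v\perp V_1$, $n=1$ and $\delta=c\bar s^{-2}$ in the same construction. The likelihood ratio of $X$ alone is (A.11) with $\mathbb E(h_\delta\mid\xi)=0$ in place of $\mathbb E(h_\delta\mid z,\xi)$, so it equals one.

In both situations, combining this with Step 2 gives the lower bound $c\min\{1,N^{-1/2}\nu^{-1}+s^{-2}\}$.

**Step 5: finite $d$.** Steps 1–3 give a lower bound of order $\max_{k\le d}\delta_k$. Note that $N^{-1/2}\nu^{-k}\le s^{-k}$ exactly when $N\ge T^k$. Hence
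$$
\delta_k\asymp\min\{1,N^{-1/2}\nu^{-k}\}\ \text{ for }k\le K,\qquad \delta_k\asymp\min\{1,s^{-k}\}\ \text{ for }k>K .
$$
If $d\le K$, take $k=d$. If $K<d$, take the larger of $\delta_K$ and $\delta_{K+1}$. In each case the result is of order $\min\{1,\psi\}$. ∎
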